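\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2.7cm,right=2.7cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hb}{\hat{\beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Significant Trend Reversals]{Significant Trend Reversals under Cross-Validated Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiesmann and Larsen showed that $\ell^2$-regularization can reverse a trend in a contingency table, and gave one table on which cross-validation selects such a pathological parameter. We determine how significant a trend reversed in this way can be. For logistic regression we construct populations with three binary features on which $K$-fold cross-validation asymptotically replaces a prescribed odds ratio by its reciprocal, although the $z$-score of the trend is at least $N^{1/6-o(1)}$ for sample size $N$. With more features the exponent approaches $1/4$, and we prove that $1/4$ cannot be exceeded. More precisely, a reversed $z$-score is at most the fourth root of the residual deviance, up to logarithms, and this is attained for every number $p\geq 3$ of features. In a $2\times2\times2$ table exhibiting Simpson's paradox it is $O(\log N)$. For ridge regression tuned by Mallows' criterion we find the exact threshold for every $p$. For two features it is the golden ratio.
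\end{abstract}

\maketitle

\section{Introduction}

A regularized classifier may report a trend opposite to the one in its training data. Wiesmann and Larsen \cite{WL} call the set of parameters for which this happens the \emph{pathological regularization regime}, and show that it is non-empty for many contingency tables. Whether this does harm depends on two further questions. Does a standard tuning procedure enter the regime? And if so, was the reversed trend distinguishable from noise?

The first question is answered in \cite[\S 4]{WL} by a numerical example. On a table with $600$ samples, cross-validation turns trends of $-0.196$ and $-0.234$ into $0.003$. A systematic study is left open there. In this paper we take up the second question. We construct examples in which the reversed trend is large and overwhelmingly significant, and we prove upper bounds which show how far such examples can go.

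\subsection{Illustrating Example}

A lender records the gender of each customer and two check boxes for the occupations A and B. Almost every record has exactly one box ticked. A vanishing fraction have none or both, and these loans often default. Let $k\approx N^{1/3}$. In the table, the numbers of loans are given up to constant and logarithmic factors.

\begin{center}
\begin{tabular}{cccc}
\toprule
Boxes ticked & Gender & Number of loans & Odds of default\\
\midrule
A & Female & $N^{2/3}$ & $16/k$\\
  & Male & $N$ & $8/k$\\ \addlinespace
B & Female & $N$ & $1/k$\\
  & Male & $N^{2/3}$ & $1/(2k)$\\ \addlinespace
None & Female & $N^{2/3}$ & of order $1$\\
Both & Male & $N^{2/3}$ & of order $1$\\
\bottomrule
\end{tabular}
\end{center}

Wherever men and women can be compared, men have half the odds of default. Ordinary logistic regression recovers the odds ratio $1/2$ with a $z$-score of about $N^{1/6}$. With the constants chosen as in \S\ref{subsec:pop}, the odds ratio reported by cross-validated logistic regression converges in probability to $2$.

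The reason is that one direction of the parameter space is visible only through the last two rows. The model fits these rows badly, so in this direction the loss is nearly flat while its slope is noisy. Cross-validation chooses a large penalty to suppress the noise. That penalty also overrides the two small groups which separate gender from occupation.

\begin{definition}[informal]
A trend is \emph{reversed by a tuning rule} if the parameter selected by the rule lies in the pathological regularization regime.
\end{definition}

For a fixed number $p$ of binary features and a fixed number of folds, we prove the following.
\begin{itemize}
\item For logistic regression with $p\geq3$, cross-validation can reverse, with probability tending to one, a trend whose $z$-score is at least $\max\{N^{\alpha_p},\Dev^{1/4}\}/\log^2N$. Here $\Dev$ is the residual deviance, $\alpha_3=1/6$ and $\alpha_p\to1/4$. An unlimited validation set does not help (Theorem \ref{thm:main}).
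\item For every table and all but a small fraction of the splits into folds, a reversed trend has $z$-score $O(\Dev^{1/4}\sqrt{\log N}+\log N)$, which is $O(N^{1/4}\sqrt{\log N})$ (Theorem \ref{thm:upper}).
\item For $2\times2\times2$ tables exhibiting Simpson's paradox the bound drops to $O(\log N)$, so the example above needs its third feature (Theorem \ref{thm:two}).
\item For ridge regression tuned by Mallows' criterion, the supremum of the reversed $z$-scores is exactly $\frac12(\sqrt{2p+1}+\sqrt{2p-3})$. The same holds asymptotically for generalized cross-validation (Theorem \ref{thm:ridge}).
\end{itemize}

\subsection{Prior Work}

The closest work is \cite{WL}. Sign changes along the ridge path are also studied in \cite{ZM}. Leamer \cite{Lea} shows that deleting a variable cannot change the sign of a more significant one; see \cite{KD,HY} for more on reversals caused by changing the set of variables. Ridge estimates are compared with classical confidence regions in \cite{Obe,FGP}, and Lemma \ref{lem:basic}(a) below is an observation of that kind. The bias that a penalty passes from confounders to a treatment effect is called regularization-induced confounding in \cite{HCPH}, where the number of controls is large relative to the sample. We know of no earlier result that determines how significant a trend reversed by a data-driven penalty can be.

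The idea of creating a nearly flat direction from two badly fitted groups is due to Hazan, Koren and Levy \cite{HKL}. They use it with real-valued features to bound the excess risk of logistic regression from below. We realize it with binary features, couple it to a confounded trend, and control the global minimizer of the cross-validation score. We use the self-concordance of the logistic loss as in \cite{Bach}. The comparison of variance and excess loss in \S\ref{subsec:upper} is the usual route to oracle inequalities, see e.g.\ \cite{VDL}.

\section{Preliminaries}

We fix notation for the data (\S\ref{subsec:data}) and the two models (\S\ref{subsec:models}). We then define the significance of a trend (\S\ref{subsec:trend}) and recall cross-validation (\S\ref{subsec:cv}).

\subsection{Data}\label{subsec:data}

A dataset consists of $N\geq3$ observations $(x_j,y_j)\in\{0,1\}^p\times\{0,1\}$. We call $x\in\{0,1\}^p$ a \emph{stratum}. The contingency table records the number $d_{xy}$ of observations equal to $(x,y)$, and $n_x=d_{x0}+d_{x1}$ is the size of the stratum.

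\subsection{Ridge and Logistic Regression}\label{subsec:models}

For $\theta=(\beta_0,\beta)\in\R\times\R^p$ put $\eta_x(\theta)=\beta_0+\beta\cdot x$. Let $\varphi(\eta)=\log(1+e^\eta)$ and $\sigma=\varphi'$. The loss of an observation is
\[
\ell_{xy}=(y-\eta_x)^2\quad\text{(ridge)}\qquad\text{or}\qquad
\ell_{xy}=\varphi(\eta_x)-y\eta_x\quad\text{(logistic)}.
\]
For a set $J$ of observations, $L_J$ is the sum of their losses and $\hth_J(c)$ minimizes $L_J(\theta)+c\|\beta\|^2$. The intercept is not penalized. We omit $J$ for the full dataset. (In \cite{WL} the logistic loss is divided by $N$, which rescales the pathological regime.) We assume that the unpenalized estimate $\hth(0)$ exists and is unique, and write
\[
\hat\eta_x=\eta_x(\hth(0)),\qquad D(\theta)=L(\theta)-L(\hth(0)).
\]

For logistic regression let $B(\eta,\delta)=\varphi(\eta+\delta)-\varphi(\eta)-\sigma(\eta)\delta$. This is the Kullback--Leibler divergence between the Bernoulli laws with log-odds $\eta$ and $\eta+\delta$. Since $|\varphi'''|\leq\varphi''$, the ratio $\varphi''(\eta+\delta)/\varphi''(\eta)$ lies between $e^{-|\delta|}$ and $e^{|\delta|}$. Integrating twice gives
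\begin{equation}\label{eq:sc}
\tfrac13\min\{\delta^2,|\delta|\}\leq e^{-|\delta|}-1+|\delta|\leq\frac{B(\eta,\delta)}{\varphi''(\eta)}\leq e^{|\delta|}-1-|\delta|.
\end{equation}
As the gradient of $L$ vanishes at $\hth(0)$,
\begin{equation}\label{eq:D}
D(\theta)=\sum_x n_x\,B\bigl(\hat\eta_x,\eta_x(\theta)-\hat\eta_x\bigr).
\end{equation}
The fitted counts are $\hat d_{xy}=n_x\exp(-\ell_{xy}(\hth(0)))$, and the \emph{residual deviance} is
\[
\Dev=2\sum_{x,y}d_{xy}\log\frac{d_{xy}}{\hat d_{xy}}\leq2L(\hth(0))\leq2N\log2 .
\]

\subsection{Trends and Their Significance}\label{subsec:trend}

The trend indicator of \cite{WL} is the fitted score at $X_i=0$ minus the fitted score at $X_i=1$, with the other features held fixed. In both models it has the sign of $-\beta_i$. We therefore index pathological regimes by coefficients.

\begin{definition}
The \emph{pathological regularization regime} of feature $i$ is
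\[
\Pa_i=\{c>0\mid\hb_i(c)\hb_i(0)<0\}.
\]
Let $\Lambda_i=\min\{D(\theta)\mid\beta_i=0\}$. The \emph{$z$-score} of feature $i$ is $z_i=\sqrt{2\Lambda_i}$ for logistic regression. For ridge regression it is $z_i=\sqrt{\Lambda_i}/\hat s$, where $\hat s^2=L(\hth(0))/(N-p-1)$ is assumed positive.
\end{definition}

Thus $z_i^2$ is the likelihood ratio statistic for $\beta_i=0$ in the first case, and $z_i$ is the absolute value of the usual $t$-statistic in the second.

\subsection{Cross-Validation}\label{subsec:cv}

Split the observations into $K\geq2$ folds $I$ of equal size, and write $-I$ for the complement of $I$. For logistic regression we assume that each $-I$ contains both labels, so that $\hth_{-I}(c)$ exists for all $c>0$. Cross-validation minimizes
\[
\CV(c)=\sum_I L_I(\hth_{-I}(c))
\]
and refits on the full dataset with the selected parameter $\hat c$.

\begin{lemma}\label{lem:basic}
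In both models the following hold.
\begin{itemize}
\item[(a)] If $c\in\Pa_i$, then $\Lambda_i\leq D(\hth(c))$.
\item[(b)] $L(\hth(c))\leq\CV(c)$ for every $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), the segment from $\hth(0)$ to $\hth(c)$ meets $\{\beta_i=0\}$, and $D$ is convex. For (b), passing from $\hth(c)$ to $\hth_{-I}(c)$ does not decrease $L+c\|\beta\|^2$ and does not increase $L_{-I}+c\|\beta\|^2$. Hence it does not decrease $L_I$. Now sum over $I$.
\end{proof}

\section{Main Results}

This section concerns logistic regression. We define the populations in \S\ref{subsec:pop} and analyze cross-validation on them in \S\ref{subsec:reversal}. The matching upper bound follows in \S\ref{subsec:upper}, and \S\ref{subsec:simpson} treats two features.

\subsection{A Family of Populations}\label{subsec:pop}

Fix $p\geq3$, $K\geq2$ and $a>0$. Put $q=p-3$ and $A=\max\{1,q\}$. For a large real number $k$ let
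\[
\omega=\log k,\qquad G=k^A,\qquad M=G/\omega,\qquad h=G\omega^2,\qquad H=G^2\omega^3 .
\]
Regularization will gain an amount of order $G$, while reversing the trend will cost only an amount of order $M$.

We use linear coordinates $(b,r,s,t,g_1,\dots,g_q)$ for $\theta$, given by
\[
\beta_0=b-t,\qquad(\beta_1,\beta_2,\beta_3)=r(1,1,-1)+s(1,-1,0)+t(\tfrac12,\tfrac12,1),\qquad\beta_{3+i}=g_i .
\]
The three vectors are orthogonal, so
\begin{equation}\label{eq:pen}
\|\beta\|^2=3r^2+2s^2+\tfrac32t^2+\textstyle\sum_ig_i^2,\qquad\beta_1=r+s+t/2 .
\end{equation}
The population is supported on the following strata. The last $q$ features are written after the semicolon, and each stratum carries two numbers $H_x$ and $w_x$.

\begin{center}
\begin{tabular}{lllcc}
\toprule
Type & $x$ & $\eta_x$ & $H_x$ & $w_x$\\
\midrule
large & $(0,0,1;\mathbf 0)$ & $b-r$ & $H$ & $2q-1$\\
 & $(1,1,0;\mathbf 0)$ & $b+2r$ & $H$ & $-1$\\
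 & $(0,0,1;e_i)$, $1\leq i\leq q$ & $b-r+g_i$ & $H$ & $-2$\\ \addlinespace
small & $(1,0,1;\mathbf 0)$ & $b+s+t/2$ & $M$ & $0$\\
 & $(0,1,0;\mathbf 0)$ & $b+r-s-t/2$ & $M$ & $0$\\ \addlinespace
outlier & $u=(0,0,0;\mathbf 1)$ & $b+\sum g_i-t$ & $h$ & $1$\\
 & $v=(1,1,1;\mathbf 1)$ & $b+r+\sum g_i+t$ & $h$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

We call the large and small strata \emph{regular}. From the table,
\begin{equation}\label{eq:circuit}
\sum_xw_x\eta_x(\theta)=0\qquad\text{for all }\theta.
\end{equation}
Let $\theta^*$ have coordinates $r=a$, $s=-2a$, $t=0$, $g_i=-\omega$, and $b=a-\omega$ if $p=3$, $b=a$ if $p\geq4$. Then $\beta_1^*=-a$. The values $\eta_x^*=\eta_x(\theta^*)$ are at most $4a$ and of size $O(\omega)$, and $\eta_u^*,\eta_v^*=-\log G+O(1)$. Define
\[
N_x=\frac{H_x}{\varphi''(\eta_x^*)},\qquad N=\sum_xN_x\asymp Hk,\qquad m=\tfrac12\min\{N_u,N_v\}\asymp hG=G^2\omega^2,
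\]
and let the population be
\begin{equation}\label{eq:pop}
\mathbb P(X=x)=\frac{N_x}{N},\qquad\mathbb P(Y=1\mid X=x)=\sigma(\eta_x^*)+\frac{mw_x}{N_x}.
\end{equation}
In the outlier strata the last probability is bounded away from $0$ and $1$. In the regular strata the added term is $O(\varphi''(\eta_x^*)/\omega)$, so the log-odds are $\eta_x^*+o(1)$. Hence \eqref{eq:pop} is a distribution for large $k$. Exactly two pairs of strata differ only in $X_1$, and in both the odds ratio tends to $e^{-a}$.

Since $N$ is continuous in $k$ and tends to infinity, we may choose $k$ so that $N$ is any sufficiently large multiple of $K$. We draw $N$ independent observations from \eqref{eq:pop} and split them into $K$ equal folds, independently of their values.

\subsection{Reversal of a Significant Trend}\label{subsec:reversal}

For a parameter $\theta$ write
\[
\delta_x=\eta_x(\theta)-\eta_x^*,\qquad R_x=N_xB(\eta_x^*,\delta_x),\qquad R=\sum_{x\text{ regular}}R_x,\qquad\xi=\max_{x\text{ large}}|\delta_x| .
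\]
The coordinates $b,r,g_i$ are within $O(\xi)$ of their values at $\theta^*$. Consequently $\delta_u=-t+O(\xi)$ and $\delta_v=t+O(\xi)$.

Let $J$ be a non-empty union of folds. Put $f=|J|/N$, let $n_{J,x}$ be the number of observations of $J$ in stratum $x$, and define
\[
\zeta_{J,x}=\sum_{j\in J:\,x_j=x}\bigl(y_j-\sigma(\eta_x^*)\bigr)-fmw_x,\qquad Z_J=\zeta_{J,v}-\zeta_{J,u}.
\]
These variables have mean zero. By \eqref{eq:circuit},
\begin{equation}\label{eq:decomp}
L_J(\theta)-L_J(\theta^*)=\sum_xT_{J,x},\qquad T_{J,x}=\frac{n_{J,x}}{N_x}R_x-\zeta_{J,x}\delta_x .
\end{equation}
In particular, the population loss of $\theta$ exceeds that of $\theta^*$ by $\sum_xR_x/N$.

The variance of $\zeta_{I,x}$ is $O(H_x)$ for regular $x$ and $O(m)$ for $x\in\{u,v\}$. The variables $Z_I$ are independent. Each is a sum of independent bounded terms and has variance of order $m$. For a constant $C_0$, consider the event that
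\begin{gather*}
|n_{I,x}-N_x/K|\leq C_0\sqrt{N_x}\quad\text{for all }I,x,\\
|\zeta_{I,x}|\leq C_0\sqrt{H_x}\quad\text{for all $I$ and regular }x,\qquad|\zeta_{I,u}|,|\zeta_{I,v}|\leq C_0\sqrt m\quad\text{for all }I,\\
|Z_{I_1}-Z_{I_2}|\geq\sqrt m/C_0,\qquad|Z|\geq\sqrt m/C_0,
\end{gather*}
where $I_1,I_2$ are the first two folds and $Z=\sum_IZ_I$. By Chebyshev's inequality and the central limit theorem, the limit inferior of its probability tends to $1$ as $C_0\to\infty$. It therefore suffices to fix $C_0$ and argue on this event, which we do for the rest of \S\ref{subsec:reversal}. All $O$ and $o$ terms are then deterministic and may depend on $p,K,a,C_0$.

By \eqref{eq:sc} we have $R_x\geq\frac13H_x\min\{\delta_x^2,|\delta_x|\}$. Treating $|\delta_x|\leq1$ and $|\delta_x|>1$ separately gives
\begin{equation}\label{eq:young}
F|\delta_x|\leq\varepsilon R_x+\frac{F^2}{\varepsilon H_x}\qquad\text{whenever }0\leq F\leq\varepsilon H_x/3 .
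\end{equation}
We apply this with $\varepsilon=1/(4K)$ and $F=|\zeta_{J,x}|=o(H_x)$. As $n_{J,x}/N_x=f+o(1)$, we obtain
\begin{equation}\label{eq:T}
\frac{R_x}{2K}-O(1)\leq T_{J,x}\leq2R_x+O(1)\quad(x\text{ regular}),\qquad T_{J,x}\geq\frac{R_x}{2K}-O(G)\quad(x=u,v).
\end{equation}

\begin{lemma}\label{lem:local}
If $\sum_xR_x=O(G)$, then $\xi=o(1/\omega)$ and $t=O(1/\omega)$. Moreover,
\[
R_u+R_v=ht^2+o(G),\qquad T_{J,u}+T_{J,v}=fht^2-Z_Jt+o(G).
\]
\end{lemma}

\begin{proof}
The lower bound on $R_x$ gives $\xi=O(\sqrt{G/H})=o(1/\omega)$ and $\delta_u=O(\sqrt{G/h})=O(1/\omega)$. Thus $t=O(1/\omega)$, and $-\delta_u$ and $\delta_v$ both equal $t+o(1/\omega)$. By \eqref{eq:sc}, $R_x=(\frac12+o(1))h\delta_x^2$ for $x=u,v$. The claims follow from $h/\omega^2=G$ and $\sqrt m/\omega\asymp G$.
\end{proof}

The next lemma reduces every fit to a quadratic problem in $t$.

\begin{lemma}\label{lem:fit}
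For $c\in[0,h]$ the estimate $\hth_J(c)$ exists and is unique. Uniformly in $c$, it satisfies $\sum_xR_x=O(G)$ and
\[
R=o(G),\qquad t=t_J+o(1/\omega),\qquad\text{where }t_J=\frac{Z_J}{2fh+3c}.
\]
\end{lemma}

\begin{proof}
We minimize $\Psi(\theta)=L_J(\theta)-L_J(\theta^*)+c(\|\beta\|^2-3a^2-q\omega^2)$. By convexity, $3r^2+\sum g_i^2-3a^2-q\omega^2\geq-O(\omega\xi)$. By \eqref{eq:young}, a term $O(h\omega\xi)$ is at most $R/(4K)+O(h^2\omega^2/H)$, and $h^2\omega^2/H=\omega^3=o(G)$. With \eqref{eq:pen} and \eqref{eq:T} we get, for all $\theta$,
\begin{equation}\label{eq:Psi}
\Psi(\theta)\geq\frac{R}{4K}+T_{J,u}+T_{J,v}+\tfrac32ct^2-o(G).
\end{equation}
The values $\eta_x$ in the table determine $\theta$. Hence $\Psi$ is strictly convex, and it is coercive by \eqref{eq:Psi} and \eqref{eq:T}.

Let $\Phi(t)=(fh+\frac32c)t^2-Z_Jt$. It is minimal at $t_J=O(1/\omega)$, and $\Phi(t_J)\leq0$. Consider the point with $b,r,g_i$ as in $\theta^*$, with $s=0$ and with $t=t_J$. There $\xi=0$, the small strata have $\delta_x=O(1)$, and so $R=O(M)=o(G)$ and $R_u+R_v=O(G)$. By Lemma \ref{lem:local} and \eqref{eq:T}, the value of $\Psi$ at this point is $\Phi(t_J)+o(G)$.

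At the minimizer we thus have $\Psi\leq\Phi(t_J)+o(G)\leq o(G)$. By \eqref{eq:Psi} and \eqref{eq:T} this forces $\sum_xR_x=O(G)$. Now Lemma \ref{lem:local} applies, and \eqref{eq:Psi} becomes
\[
\frac{R}{4K}+\Phi(t)-\Phi(t_J)\leq o(G).
\]
Since $\Phi(t)-\Phi(t_J)\geq fh(t-t_J)^2$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $p\geq3$, $K\geq2$ and $a>0$, and let $\alpha_p=A/(4A+2)$ with $A=\max\{1,p-3\}$. Draw $N$ observations from the population \eqref{eq:pop} and let $N\to\infty$. With probability tending to one, $\CV$ attains its minimum on $(0,\infty)$ and
\[
z_1\geq\frac{\max\{N^{\alpha_p},\Dev^{1/4}\}}{\log^2N}.
\]
For any choice of minimizer $\hat c$,
\[
\hb_1(0)\longrightarrow-a\qquad\text{and}\qquad\hb_1(\hat c)\longrightarrow a\qquad\text{in probability}.
\]
The same holds if $\hat c$ minimizes the population loss of $\hth(c)$ instead of $\CV(c)$.
\end{theorem}

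\begin{proof}
\emph{Step 1: the true trend.} By Lemmas \ref{lem:local} and \ref{lem:fit}, the estimate $\hth(0)$ has $\xi,t=o(1)$. Replacing its coordinate $s$ by $-2a$ affects only the small strata. It makes their $\delta_x$ equal to $o(1)$, and hence their terms in \eqref{eq:decomp} equal to $o(M)$. By minimality and \eqref{eq:T}, the small strata have $R_x=o(M)$ at $\hth(0)$, so $\delta_x=o(1)$ there too. Thus $\hth(0)=\theta^*+o(1)$ and $\hb_1(0)=-a+o(1)$.

\emph{Step 2: its significance.} If $\beta_1=0$, then $\eta_x(\theta)$ takes the same value at $(0,0,1;\mathbf0)$ and $(1,0,1;\mathbf0)$. The two values $\hat\eta_x$ differ by $a+o(1)$, so $|\eta_x(\theta)-\hat\eta_x|\geq a/3$ in one of these strata. Both have $n_x\varphi''(\hat\eta_x)\geq M/2$. By \eqref{eq:sc} and \eqref{eq:D},
\[
z_1^2=\Omega(M)=\Omega(G/\omega).
\]
From $N\asymp G^{2+1/A}\omega^3$ we get $G=\Omega(N^{2\alpha_p}\omega^{-3/2})$. Every stratum has $n_x\varphi(\eta_x^*)=O(H)$ and $d_{x1}=O(H)$, so $\Dev\leq2L(\theta^*)=O(H\omega)=O(G^2\omega^4)$. Therefore $z_1=\Omega(N^{\alpha_p}\omega^{-5/4})$ and $z_1=\Omega(\Dev^{1/4}\omega^{-3/2})$. As $\omega\asymp\log N$, the bound on $z_1$ follows.

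\emph{Step 3: cross-validation selects $\hat c>G$.} Let $f=1-1/K$ and $\gamma=3c/(2fh+3c)$, so that $t_{-I}=(1-\gamma)Z_{-I}/(2fh)$. We apply Lemma \ref{lem:fit} to $-I$, and evaluate $L_I$ at the resulting fit by \eqref{eq:T} and Lemma \ref{lem:local}. Uniformly in $c\in(0,h]$,
\begin{equation}\label{eq:cv}
\begin{split}
\CV(c)-L(\theta^*)&=\sum_I\Bigl(\frac hKt_{-I}^2-Z_It_{-I}\Bigr)+o(G)\\
&=\frac{S\gamma^2-2\Delta\gamma+2\Delta-S}{4fh}+o(G),
\end{split}
\end{equation}
where
\[
S=\frac1{K-1}\sum_IZ_{-I}^2,\qquad\Delta=S-\sum_IZ_IZ_{-I}=\frac1{K-1}\sum_{\{I,I'\}}(Z_I-Z_{I'})^2 .
\]
The last sum runs over unordered pairs of folds, and the identity follows from $Z_{-I}=Z-Z_I$. On our event $0<S=O(m)$ and $\Delta\asymp m$.

Let $c_0\leq h$ be the parameter at which $\gamma=\min\{\Delta/S,\frac12\}$. At $c_0$ we have $S\gamma^2-2\Delta\gamma\leq-\Delta\gamma=-\Omega(m)$. For $c\leq G$ we have $\gamma=o(1)$, so the same expression is $o(m)$. Since $m/h\asymp G$, \eqref{eq:cv} gives $\CV(c_0)<\CV(c)$ for all $c\leq G$.

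Suppose that $\CV(c)\leq\CV(c_0)$. Then $L(\hth(c))\leq L(\theta^*)+O(G)$ by Lemma \ref{lem:basic}(b) and \eqref{eq:cv}. With \eqref{eq:T} we conclude that
\begin{equation}\label{eq:good}
c>G\qquad\text{and}\qquad\sum_xR_x=O(G)\ \text{ at }\hth(c).
\end{equation}
By Lemma \ref{lem:local} this implies $r=a+o(1)$. On a given dataset $\hb(c)\to0$ as $c\to\infty$, so the set of such $c$ is bounded. Hence the continuous function $\CV$ attains its minimum, and every minimizer satisfies \eqref{eq:good}.

\emph{Step 4: the selected trend.} Assume \eqref{eq:good}. Then $\hth(c)$ has $\xi,t=o(1)$. Fix all its coordinates except $s$. As a function of $s$, the objective equals a constant plus $2cs^2$ plus the convex loss of the two small strata. At $s=0$ these strata have $\delta_x=O(1)$, so $n_x\sigma(\eta_x)$ and $d_{x1}$ are $O(M)$. The derivative at $s=0$ is therefore $O(M)$, and the second derivative is at least $4c$ everywhere. Thus the minimizer has $|s|=O(M/c)=O(1/\omega)$. By \eqref{eq:pen}, $\hb_1(c)=a+o(1)$.

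\emph{Step 5: the population loss.} Minimizing it amounts to minimizing $\sum_xR_x$ at $\hth(c)$. By Lemmas \ref{lem:local} and \ref{lem:fit}, this sum is $hZ^2/(2h+3c)^2+o(G)$ for $c\leq h$. It equals $Z^2/(4h)+o(G)$ for $c\leq G$ and $Z^2/(25h)+o(G)$ for $c=h$. Since $Z^2/h\asymp G$, every parameter at least as good as $h$ satisfies \eqref{eq:good}. We finish as in Steps 3 and 4.
\end{proof}

\begin{remark}
For $p\geq4$ the reversal is also large on the probability scale. Fix the features other than $X_1$ at $(0,1;\mathbf0)$. Since $b-r\to0$ for both fits, the trend indicator of \cite{WL} tends to $\frac12\tanh(a/2)$ at $c=0$ and to $-\frac12\tanh(a/2)$ at $c=\hat c$. So any trend smaller than $1/2$ can be turned into its negative.
\end{remark}

\subsection{The Largest Reversible $z$-Score}\label{subsec:upper}

We now consider an arbitrary table. From here on, $C$ denotes constants that depend only on $p$ and $K$. Let $d_{I,xy}$ be the counts in fold $I$. For $\tau\geq1$ we call the folds \emph{$\tau$-balanced} if
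\[
|d_{I,xy}-d_{xy}/K|\leq\tau\sqrt{d_{xy}}\qquad\text{for all }I,x,y.
\]
For a uniformly random split, each of these inequalities fails with probability at most $2e^{-2\tau^2}$, by Hoeffding's inequality for sampling without replacement \cite{Hoe}. The split is thus $\tau$-balanced with probability at least $1-2^{p+2}Ke^{-2\tau^2}$.

We only use that the selected parameter satisfies $\CV(\hat c)\leq\CV(1)$. The results therefore cover every grid containing $1$. Put $\theta^\circ=\hth(1)$, $\theta_I=\hth_{-I}(1)$ and
\[
V_I=\sum_{x,y}d_{xy}\bigl(\ell_{xy}(\theta_I)-\ell_{xy}(\theta^\circ)\bigr)^2 .
\]

\begin{lemma}\label{lem:var}
In either model, let the folds be $\tau$-balanced. Suppose that $Q,E\geq0$ satisfy $D(\theta^\circ)+\|\beta^\circ\|^2\leq Q$ and $V_I\leq Q(D(\theta_I)+E)$ for all $I$. If $\hat c\in\Pa_i$ and $\CV(\hat c)\leq\CV(1)$, then
\[
\Lambda_i\leq C\bigl(\tau^2Q+\tau\sqrt{QE}\bigr).
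\]
\end{lemma}

\begin{proof}
By balance and the Cauchy--Schwarz inequality,
\[
\Bigl|L_I(\theta_I)-L_I(\theta^\circ)-\frac{D(\theta_I)-D(\theta^\circ)}K\Bigr|\leq\epsilon_I,\qquad\text{where }\epsilon_I=\tau\sqrt{2^{p+1}V_I}.
\]
The definition of $\theta_I$ gives $L_{-I}(\theta_I)-L_{-I}(\theta^\circ)\leq\|\beta^\circ\|^2$. Hence $(1-\frac1K)(D(\theta_I)-D(\theta^\circ))\leq\|\beta^\circ\|^2+\epsilon_I$, and so $D(\theta_I)\leq2Q+2\epsilon_I$. It follows that $\epsilon_I^2\leq C\tau^2Q(Q+\epsilon_I+E)$, which gives $\epsilon_I\leq C(\tau^2Q+\tau\sqrt{QE})$. Finally, by Lemma \ref{lem:basic} and the first display,
\[
\Lambda_i\leq\CV(1)-L(\hth(0))\leq\sum_I\Bigl(\frac{D(\theta_I)}K+\epsilon_I\Bigr).\qedhere
\]
\end{proof}

Because the features are binary, the fits cannot be large.

\begin{lemma}\label{lem:norm}
For logistic regression, $\|\theta^\circ\|$ and all $\|\theta_I\|$ are at most $C\log N$. Moreover, $D(\theta^\circ)+\|\beta^\circ\|^2\leq C\log^2N$.
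\end{lemma}

\begin{proof}
We first show that for every $J$ and $\theta$ there is a $\theta'$ with $\|\theta'\|\leq C\log N$ and $L_J(\theta')\leq L_J(\theta)+1$. Define a polyhedron by one condition for each $x\in\{0,1\}^p$. If $|\eta_x(\theta)|\leq\log N$, require $\eta_x(\theta')=\eta_x(\theta)$. If $\pm\eta_x(\theta)>\log N$, require $\pm\eta_x(\theta')\geq\log N$. This polyhedron contains $\theta$ and contains no line. Since $\varphi(\eta)=\max\{\eta,0\}+\log(1+e^{-|\eta|})$, the loss $L_J$ is, on the polyhedron, a non-negative affine function plus a remainder in $[0,1]$. Let $\theta'$ be a vertex minimizing the affine function. It solves a non-singular $0/1$ system whose right-hand sides are bounded by $\log N$, so it has both properties.

Taking $\theta=\hth(0)$ gives $D(\theta^\circ)+\|\beta^\circ\|^2\leq D(\theta')+\|\beta'\|^2\leq C\log^2N$. Taking $\theta=\hth_J(1)$ gives $\|\hb_J(1)\|^2\leq\|\beta'\|^2+1$. The fitted probabilities on $J$ sum to the number of labels $1$ in $J$, which lies between $1$ and $|J|-1$. Hence the intercept is at most $\log N+\|\hb_J(1)\|_1$ in absolute value.
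\end{proof}

\begin{theorem}\label{thm:upper}
Consider logistic regression on any table with $p$ binary features and $\tau$-balanced folds. If $\hat c\in\Pa_i$ and $\CV(\hat c)\leq\CV(1)$, then
\[
z_i^2\leq C\bigl(\tau^2\log^2N+\tau\sqrt{\Dev}\,\log N\bigr).
\]
In particular, $z_i\leq C\tau N^{1/4}\sqrt{\log N}$.
\end{theorem}

\begin{proof}
Put $\varepsilon_{xy}(\theta)=\ell_{xy}(\theta)-\ell_{xy}(\hth(0))$. By \eqref{eq:D}, $D(\theta)=\sum\hat d_{xy}\varepsilon_{xy}$. Also $\sum_y\hat d_{xy}(e^{-\varepsilon_{xy}}-1)=0$ for each $x$. Therefore
\begin{equation}\label{eq:kl}
D(\theta)=\sum_{x,y}\hat d_{xy}\bigl(e^{-\varepsilon_{xy}}-1+\varepsilon_{xy}\bigr)\geq\frac13\sum_{x,y}\hat d_{xy}\min\{1,\varepsilon_{xy}(\theta)^2\}.
\end{equation}
Let $\Delta_x=\eta_x(\theta_I)-\eta_x(\theta^\circ)$. The loss is $1$-Lipschitz in $\eta_x$, so by Lemma \ref{lem:norm}
\[
|\varepsilon_{xy}(\theta_I)-\varepsilon_{xy}(\theta^\circ)|\leq|\Delta_x|\leq C\log N .
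\]
Hence $V_I\leq C\log^2N\sum d_{xy}\min\{1,(\varepsilon_{xy}(\theta_I)-\varepsilon_{xy}(\theta^\circ))^2\}$. We split $d_{xy}\leq2\hat d_{xy}+(d_{xy}-2\hat d_{xy})_+$ and apply \eqref{eq:kl} at $\theta_I$ and $\theta^\circ$ to the first part. This gives
\begin{equation}\label{eq:V}
\begin{gathered}
V_I\leq C\log^2N\,\bigl(D(\theta_I)+D(\theta^\circ)+W_I\bigr),\\
W_I=\sum_{x,y}(d_{xy}-2\hat d_{xy})_+\min\{1,\Delta_x^2\}.
\end{gathered}
\end{equation}
The function $d\mapsto d\log(d/\hat d)-d+\hat d$ is convex and non-negative, with slope $\log2$ at $d=2\hat d$. It is thus at least $\frac12(d-2\hat d)_+$. Summing over the cells shows that $W_I\leq\Dev$. Lemma \ref{lem:var} now applies with $Q=C\log^2N$ and $E=Q+\Dev$.
\end{proof}

Theorem \ref{thm:main} attains the first bound up to logarithms for each $p\geq3$. As $\alpha_p\to1/4$, the exponent in the second bound is the best one valid for all $p$. Theorem \ref{thm:upper} also explains two features of the construction. The model has to fit badly somewhere, because the deviance must be large. And the population has to vary with $N$, because a $z$-score of order $\sqrt N$ is too large to be reversed.

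\subsection{Two Features and Simpson's Paradox}\label{subsec:simpson}

Consider a $2\times2\times2$ table with four non-empty strata. We call it \emph{concordant} if the observed rate $d_{x1}/n_x$ is non-decreasing in $X_1$ for both values of $X_2$, or non-increasing for both. Every table in which $X_1$ exhibits Simpson's paradox is concordant.

\begin{lemma}\label{lem:dichotomy}
For a concordant table, all the numbers $|d_{xy}-\hat d_{xy}|$ have the same value $\mu$. Either $\Lambda_1\geq\mu/18$, or at least three strata satisfy $n_x\varphi''(\hat\eta_x)\geq\mu/3$.
\end{lemma}

\begin{proof}
Write $x=ij$ for $(X_1,X_2)=(i,j)$, and let $\pi_x=\sigma(\hat\eta_x)$ and $\epsilon_x=d_{x1}-n_x\pi_x$. The likelihood equations give $\epsilon_{00}=\epsilon_{11}=-\epsilon_{01}=-\epsilon_{10}$, which is the first claim. Assume $\mu>0$. The statement is invariant under exchanging the values of $X_1$, so assume that the observed rates are non-decreasing in $X_1$. Choose $j$ with $\epsilon_{0j}=\mu$. Concordance then reads
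\[
\frac{\mu}{n_{0j}}+\frac{\mu}{n_{1j}}\leq\pi_{1j}-\pi_{0j}=:\chi .
\]
Thus $\hb_1(0)>0$ and $n_{0j},n_{1j}\geq\mu/\chi$.

Suppose that $\hb_1(0)\leq1$. Then $\chi\leq e\,\varphi''(\hat\eta_{ij})$ for $i=0,1$, so the strata $0j$ and $1j$ satisfy the inequality. For $j'=1-j$, non-negativity of the counts gives $n_{0j'}\pi_{0j'}\geq\mu$ and $n_{1j'}(1-\pi_{1j'})\geq\mu$. As $\pi_{0j'}<\pi_{1j'}$, we have $\pi_{0j'}\leq\frac12$ or $\pi_{1j'}\geq\frac12$. In either case a third stratum has $n_x\pi_x(1-\pi_x)\geq\mu/2$.

Suppose that $\hb_1(0)>1$, and let $P_i$ be the Bernoulli law with parameter $\pi_{ij}$. The odds ratio exceeds $e$, so for one outcome $y$ the probabilities $P_0(y)$ and $P_1(y)$ differ by a factor of at least $\sqrt e$. For this outcome,
\[
\bigl(\sqrt{P_0(y)}-\sqrt{P_1(y)}\bigr)^2\geq\frac{e^{1/4}-1}{e^{1/4}+1}\,\chi\geq\frac\chi9 .
\]
A parameter $\theta$ with $\beta_1=0$ assigns the same law $P$ to the strata $0j$ and $1j$. The Kullback--Leibler divergence between $P_i$ and $P$ is at least $\sum_y(\sqrt{P_i(y)}-\sqrt{P(y)})^2$. So the two divergences sum to at least $\chi/18$, and \eqref{eq:D} gives $D(\theta)\geq\mu/18$.
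\end{proof}

\begin{theorem}\label{thm:two}
Consider logistic regression on a concordant $2\times2\times2$ table with $\tau$-balanced folds. If $\hat c\in\Pa_1$ and $\CV(\hat c)\leq\CV(1)$, then $z_1\leq C\tau\log N$.
\end{theorem}

\begin{proof}
In \eqref{eq:V} we have $W_I\leq2\mu\sum_x\min\{1,\Delta_x^2\}$. In the first case of Lemma \ref{lem:dichotomy} this is at most $C\Lambda_1$. In the second case, \eqref{eq:sc} and \eqref{eq:D} give $\mu\min\{1,\Delta_x^2\}\leq C(D(\theta_I)+D(\theta^\circ))$ for three strata. The relation $\Delta_{00}+\Delta_{11}=\Delta_{01}+\Delta_{10}$ extends this to the fourth. In both cases Lemma \ref{lem:var} applies with $Q=C\log^2N$ and $E=Q+\Lambda_1$. It yields $\Lambda_1\leq C(\tau^2Q+\tau\sqrt{Q\Lambda_1})$, and hence $\Lambda_1\leq C\tau^2Q$.
\end{proof}

\section{Ridge Regression}

The curvature of the squared loss does not depend on the fit, and the bounds are correspondingly smaller. We treat $K$-fold cross-validation in \S\ref{subsec:ridgecv}. In \S\ref{subsec:exact} we find the exact threshold for two tuning rules that need no folds.

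\subsection{A Bound for Cross-Validation}\label{subsec:ridgecv}

The following bound depends on the table only through its residual variance.

\begin{proposition}
Consider ridge regression on any table with $p$ binary features and $\tau$-balanced folds. If $\hat c\in\Pa_i$ and $\CV(\hat c)\leq\CV(1)$, then $z_i\leq C\tau/\hat s$.
\end{proposition}

\begin{proof}
Each of $\hth(0),\theta^\circ,\theta_I$ is the least squares solution of a $0/1$ system of full column rank, since the penalty with $c=1$ just adds the equations $\beta_i=0$. By Cramer's rule and the Cauchy--Binet formula, such a solution is a convex combination of the solutions of the non-singular square subsystems \cite{BT}. All these estimates therefore have norm at most $C$. Hence $D(\theta^\circ)+\|\beta^\circ\|^2\leq\|\hb(0)\|^2\leq C$. Since $D(\theta)=\sum n_x(\eta_x(\theta)-\hat\eta_x)^2$, we also get
\[
V_I\leq C\sum_xn_x\bigl(\eta_x(\theta_I)-\eta_x(\theta^\circ)\bigr)^2\leq C\bigl(D(\theta_I)+D(\theta^\circ)\bigr).
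\]
Apply Lemma \ref{lem:var} with $Q=E=C$.
\end{proof}

\subsection{The Exact Threshold}\label{subsec:exact}

Let $p\geq2$; the data may now be real-valued. Write the singular value decomposition of the centered design matrix as $\tilde X=\sum_k\sqrt{\lambda_k}\,U_kO_k^T$, with $\lambda_1\geq\dots\geq\lambda_p>0$. For the response vector $Y$ put
\[
\nu=N-p-1,\qquad\zeta_k=U_k\cdot Y/\hat s,\qquad a_k(c)=\frac c{c+\lambda_k}.
\]
Then $L(\hth(c))=\hat s^2(\nu+\sum a_k^2\zeta_k^2)$, and the fit has $p+1-\sum a_k$ degrees of freedom. Mallows' criterion \cite{Mal} and generalized cross-validation \cite{GHW} minimize, respectively,
\[
\Pi(c)=\sum_k\bigl(a_k^2\zeta_k^2-2a_k\bigr)\qquad\text{and}\qquad\GCV(c)=\frac{\nu+\sum a_k^2\zeta_k^2}{(\nu+\sum a_k)^2}.
\]
Define
\[
\kappa_p=\frac{\sqrt{2p+1}+\sqrt{2p-3}}2,\qquad\text{so that}\qquad\kappa_p^2+\kappa_p^{-2}=2p-1 .
\]

\begin{lemma}\label{lem:golden}
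Let $\zeta\in\R^p$ be arbitrary, let $\hat c\in(0,\infty)$ minimize $\Pi$, and put $u_k=\lambda_k/\lambda_1$. Then
\[
\sum_ka_k(\hat c)^2\zeta_k^2(1-u_k)^2<\kappa_p^2 .
\]
\end{lemma}

\begin{proof}
Write $a_k=a_k(\hat c)$ and $E_k=a_k^2\zeta_k^2$. The equation $\Pi'(\hat c)=0$ reads $\sum E_k(1-a_k)=\sum a_k(1-a_k)$. We multiply it by $\hat c/\lambda_1$ and use $\hat c(1-a_k)/\lambda_1=a_ku_k$. This gives
\begin{equation}\label{eq:stat}
\sum_kE_ku_k\geq\sum_kE_ka_ku_k=\sum_ka_k^2u_k\geq a_1^2 .
\end{equation}

Let $\rho=\kappa_p^{-2}$, and note that $3\rho^2\leq1$. Choose $c'<\hat c$ with $a_p(c')=\rho a_p$, and put
\[
\rho_k=\frac{a_k(c')}{a_k}=\frac{c'}{\hat c}\cdot\frac{\hat c+\lambda_k}{c'+\lambda_k}.
\]
As functions of $\lambda_k$, the ratio $\rho_k$ decreases and $\lambda_k\rho_k$ increases. So $\rho_k\leq\rho$ and $\rho_1\geq u_k\rho_k$. The inequality $\Pi(\hat c)\leq\Pi(c')$ reads
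\begin{equation}\label{eq:comp}
\sum_kE_k(1-\rho_k^2)\leq2\sum_ka_k(1-\rho_k).
\end{equation}
For each $k$, with $u=u_k\in(0,1]$, we have
\begin{align*}
1-\rho_k^2-(1-\rho_1^2)u&\geq(1-u)-\rho_k^2(1-u^3)\\
&\geq(1-u)\bigl(1-\rho^2(1+2u)\bigr)\geq(1-\rho^2)(1-u)^2,
\end{align*}
where the last step uses $3\rho^2\leq1$. Subtracting $1-\rho_1^2$ times \eqref{eq:stat} from \eqref{eq:comp} therefore gives
\[
(1-\rho^2)\sum_kE_k(1-u_k)^2\leq2\sum_ka_k(1-\rho_k)-(1-\rho_1^2)a_1^2 .
\]
With $w=a_1(1-\rho_1)<1$, the terms with index $1$ contribute at most $2w-w^2<1$. Index $p$ contributes at most $2(1-\rho)$, and each other index at most $2$. The right-hand side is thus smaller than $2p-1-2\rho=\kappa_p^2-\kappa_p^{-2}=(1-\rho^2)\kappa_p^2$.
\end{proof}

\begin{theorem}\label{thm:ridge}
Consider ridge regression with $p\geq2$ features, and let $\hat c\in\Pa_i$.
\begin{itemize}
\item[(a)] If $\hat c$ minimizes Mallows' criterion, then $z_i<\kappa_p$.
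\item[(b)] If $\hat c$ minimizes $\GCV$, then $z_i<\kappa_p\sqrt{(N-1)/(N-p-1)}$.
\end{itemize}
Conversely, for every $z\in(1,\kappa_p)$ there is a sequence of tables with $p$ binary features, with $N\to\infty$ and $z_1\to z$, on which both rules select a parameter in $\Pa_1$. For $p=2$ these tables exhibit Simpson's paradox.
\end{theorem}

\begin{proof}
(a) We have $\hb_i(c)=\hat s\sum_kO_{k,i}\lambda_k^{-1/2}(1-a_k(c))\zeta_k$. Dividing by the standard error of $\hb_i(0)$ gives $\sum_kw_k(1-a_k(c))\zeta_k$, for a unit vector $w$ that does not depend on $c$. Replacing $w$ by $-w$ if necessary, we have $\sum w_k\zeta_k=z_i$, and $\sum w_k(1-a_k)\zeta_k<0$ at $\hat c$. Hence
\[
z_i<\sum_kw_k\zeta_k\Bigl(1-\frac{1-a_k}{1-a_1}\Bigr)=\sum_kw_k\zeta_ka_k(1-u_k).
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:golden} give $z_i<\kappa_p$.

(b) Write $\GCV=F/S^2$ with $F=\nu+\sum a_k^2\zeta_k^2$ and $S=\nu+\sum a_k$. Let $\vartheta=F(\hat c)/S(\hat c)$. For every $c$,
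\[
F(c)\geq\vartheta\,\frac{S(c)^2}{S(\hat c)}\geq F(\hat c)+2\vartheta\bigl(S(c)-S(\hat c)\bigr).
\]
So $\hat c$ minimizes $\Pi$ with $\zeta$ replaced by $\zeta/\sqrt\vartheta$, and the argument for (a) gives $z_i<\kappa_p\sqrt\vartheta$. Letting $c\to0$ in the first inequality gives $\vartheta\leq S(\hat c)/\nu\leq(\nu+p)/\nu$.

For the converse, choose $\chi>1$ so close to $1$ that
\begin{equation}\label{eq:choice}
z^2+z^{-2}<2p-2+\chi^{-2}.
\end{equation}
Take the linearly independent sign vectors $s_1=\mathbf1$, $s_k=\mathbf1-2e_k$ for $1<k<p$, and $s_p=\mathbf1-2e_1$. For an integer $n\to\infty$, put
\begin{gather*}
N_1=4n^3,\quad j_1=\lfloor\chi\sqrt{N_1}/4\rfloor,\qquad N_p=4n,\quad j_p=\lfloor z\sqrt{N_p}/4\rfloor,\\
N_k=4n^2,\quad j_k=0\qquad(1<k<p).
\end{gather*}
The stratum $(\mathbf1\pm s_k)/2$ receives $N_k/2$ observations, of which $N_k/4\pm j_k$ have label $1$. Its rate is $\frac12\pm\epsilon_k$, where $\epsilon_k=2j_k/N_k$.

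The centered rows are $\pm s_k/2$, and least squares fits all rates exactly. Thus $\hat s\to\frac12$ and $\hb_1(0)=\epsilon_1-\epsilon_p<0$. The standard error of this estimate is $\hat s\sqrt{1/N_1+1/N_p}$, so $z_1\to z$. For $p=2$, passing from $X_1=0$ to $X_1=1$ lowers the rate for both values of $X_2$, as $\epsilon_1<\epsilon_2$. It raises the overall rate, as $j_1>j_2$. This is Simpson's paradox.

The signed indicators of the $p$ pairs of strata, divided by $\sqrt{N_k}$, form an orthonormal basis of the column space of $\tilde X$. The inner products of $Y/\hat s$ with these vectors tend to $(\chi,0,\dots,0,z)$. In this basis $\tilde X\tilde X^T$ has the matrix $\Gamma_{kl}=\frac14\sqrt{N_kN_l}\,s_k\cdot s_l$. Hence $\lambda_k\asymp N_k$. Moreover, $\Gamma/N_1$ and $N_p\Gamma^{-1}$ tend to positive multiples of $e_1e_1^T$ and $e_pe_p^T$. So the first and last eigenvectors tend to $e_1$ and $e_p$, up to sign, and $(\zeta_1^2,\dots,\zeta_p^2)\to(\chi^2,0,\dots,0,z^2)$.

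Put $\Pi^*=z^2-2(p-1)-\chi^{-2}$. Take any sequence of parameters in $[0,\infty]$ along which all $a_k$ converge. There are three cases.
\begin{itemize}
\item If $\lim a_1>0$, then $a_k\to1$ for $k>1$. So $\lim\Pi\geq\Pi^*$, with equality exactly when $a_1\to\chi^{-2}$.
\item If $a_1\to0$ and $a_p\to1$, then $\lim\Pi\geq z^2-2(p-1)>\Pi^*$.
\item If $\lim a_p<1$, then $a_k\to0$ for $k<p$. So $\lim\Pi\geq-z^{-2}>\Pi^*$ by \eqref{eq:choice}.
\end{itemize}
The minimizers of $\Pi$ therefore satisfy $a_1(\hat c)\to\chi^{-2}$. The same is true for $\GCV$, because $\nu^2\,\GCV=\nu+\Pi+O(1/\nu)$ uniformly in $c$. Hence $\hat c/N_1$ has a finite positive limit. Since $\tilde X^T\tilde X/N_1\to\frac14s_1s_1^T$ and $\tilde X^TY/\sqrt{N_1}\to\frac\chi4s_1$, the vector $\sqrt{N_1}\,\hb(\hat c)$ tends to a positive multiple of $s_1$. Thus $\hb_1(\hat c)>0$ for large $n$.
\end{proof}

\begin{remark}
We have $\kappa_2=(1+\sqrt5)/2\approx1.618$ and $\kappa_3\approx2.189$. With two features, Mallows' criterion therefore never reverses a trend that is significant at the two-sided $10\%$ level. With three features it can reverse one that is significant at the $5\%$ level.
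\end{remark}

\section{Conclusion and Outlook}

No fixed significance level protects a trend from cross-validated logistic regression once there are three binary features. Better estimates of predictive performance do not remove the problem, since in our examples the best parameter for prediction is itself pathological. What does protect a trend is a $z$-score above the fourth root of the residual deviance, up to logarithms, and this condition is sharp. For ridge regression with Mallows' criterion, the corresponding condition is $z_i\geq\kappa_p$.

Several questions remain. For a given $p\geq3$ we have only located the best exponent of $N$ between $\alpha_p$ and $1/4$, and we have not optimized the logarithms. Our cross-validation results concern a fixed number of folds, unstandardized features, and validation by the loss used in training. Leave-one-out validation, validation by accuracy, and the class weights considered in \cite{WL} are not covered.

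\begin{thebibliography}{HCPH18}

\bibitem[Bac10]{Bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[BT90]{BT} A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139:165--170, 1990.

\bibitem[FGP84]{FGP} C.~Fourgeaud, C.~Gouri\'eroux and J.~Pradel. Some theoretical results for generalized ridge regression estimators. \emph{Journal of Econometrics}, 25:191--203, 1984.

\bibitem[GHW79]{GHW} G.~H. Golub, M.~Heath and G.~Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics}, 21:215--223, 1979.

\bibitem[HCPH18]{HCPH} P.~R. Hahn, C.~M. Carvalho, D.~Puelz and J.~He. Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Analysis}, 13:163--182, 2018.

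\bibitem[HKL14]{HKL} E.~Hazan, T.~Koren and K.~Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. In \emph{Conference on Learning Theory}, 2014. arXiv:1405.3843.

\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[HY26]{HY} J.~Hu and Y.~Yang. Sign hacking with auxiliary variable exploration in the age of big data. arXiv:2607.04078, 2026.

\bibitem[KD15]{KD} B.~Knaeble and S.~Dutter. Reversals of least-squares estimates and model-independent estimation for directions of unique effects. arXiv:1503.02722, 2015.

\bibitem[Lea75]{Lea} E.~E. Leamer. A result on the sign of restricted least-squares estimates. \emph{Journal of Econometrics}, 3:387--390, 1975.

\bibitem[Mal73]{Mal} C.~L. Mallows. Some comments on $C_p$. \emph{Technometrics}, 15:661--675, 1973.

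\bibitem[Obe77]{Obe} R.~L. Obenchain. Classical $F$-tests and confidence regions for ridge regression. \emph{Technometrics}, 19:429--439, 1977.

\bibitem[VDL06]{VDL} A.~W. van der Vaart, S.~Dudoit and M.~J. van der Laan. Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}, 24:351--371, 2006.

\bibitem[WL24]{WL} M.~Wiesmann and P.~Larsen. Pathological regularization regimes in classification tasks. arXiv:2406.14731, 2024.

\bibitem[ZM05]{ZM} R.~Zhang and G.~C. McDonald. Characterization of ridge trace behavior. \emph{Communications in Statistics -- Theory and Methods}, 34:1487--1501, 2005.

\end{thebibliography}

\end{document}
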